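\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\usepackage[text={16cm,24cm}]{geometry}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Learning models on lattices with majority update policy]{Learning models on lattices with majority update policy: lock-in and the critical advantage for large neighbourhoods}
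\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agents choose repeatedly between two technologies, $B$ and $R$, which succeed with probabilities $p_B>p_R$. Each agent adopts the technology with more successes among the agents it observes. Podder and Sarkar found that on a rooted tree this policy can lock the population into $R$ even when $B$ never fails. We determine when lock-in occurs on $\Z^d$, where the agent at $x$ observes $x+N$, for every neighbourhood $N$ whose size is large compared with the logarithm of its range. Outside a critical window, the answer depends only on the half-space depth $D$ of $N$. If $p_B/p_R>(1-D)/D$, the process is ergodic and all but an exponentially small fraction of the agents come to use $B$. If $p_B/p_R<(1-D)/D$, a population that starts with $R$ keeps it, apart from an exponentially small fraction. Consequently, the critical ratio for winning on all such networks is exactly the dimension $d$. We also treat agents who consult only $m$ others, drawn afresh from a large neighbourhood that gives little weight to every hyperplane. For every fixed $m$, the condition $p_B>dp_R$ then brings the share of $B$ close to the largest fixed point of the tree recursion. The main tool is a converse to Toom's stability theorem that withstands noise in both directions. It characterizes the monotone binary cellular automata in which an arbitrarily small birth rate overcomes a fixed small death rate.
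\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{An overview of the problem}\label{subsec:overview}
Does a population that imitates its successful members end up with the better technology? Podder and Sarkar \cite{PS} examined this question for the \emph{absolute majority policy}. At each time-step every agent tries out its current technology, $B$ or $R$, and succeeds with probability $p_B$ or $p_R$ accordingly. It then adopts the technology that produced more successes among the agents it observes, with ties settled by a fair coin.

In \cite{PS} the agents sit on the rooted $m$-ary tree and observe their children. If the initial states are i.i.d., the share of $B$ obeys $\pi_{t+1}=g_m(\pi_t)$, where
\begin{equation}\label{eq:g}
g_m(v)=\Prob[\Sigma>0]+\tfrac12\Prob[\Sigma=0]
\end{equation}
and $\Sigma$ is a sum of $m$ independent variables, each equal to $1$ with probability $p_Bv$, to $-1$ with probability $p_R(1-v)$, and to $0$ otherwise. For $m=3$, $p_B=1$ and $\sqrt3-1\leqslant p_R<1$, they showed that a population in which $B$ is initially rare never converts to it. We refer to such persistence of the inferior technology as \emph{lock-in}.

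On $\Z^d$ the situation is different. Regions of any size are sooner or later converted to $B$ by chance, and what matters is whether they spread. We decide this for large translation-invariant neighbourhoods. The answer is geometric, and the advantage $p_B/p_R$ that $B$ needs in the worst case turns out to be the dimension of the lattice.

\subsection{The absolute majority policy on a lattice}\label{subsec:model}
Let $|\cdot|$ be the supremum norm on $\R^d$, and let $\Lambda_L=\{x\in\Z^d:|x|\leqslant L\}$. Fix an integer $L\geqslant2$ and a non-empty \emph{neighbourhood} $N\subset\Lambda_L$, and write $n$ for its cardinality. The state of the agent at $x\in\Z^d$ at time $t\in\mathbb N_0$ is $C_t(x)\in\{B,R\}$. Let $X^B_t(x)$, $X^R_t(x)$ and $Y_t(x)$ be Bernoulli variables with parameters $p_B$, $p_R$ and $1/2$, independent of each other and of the initial states. The \emph{signal} $\sigma_t(y)$ is $X^B_t(y)$ if $C_t(y)=B$, and $-X^R_t(y)$ if $C_t(y)=R$. The policy is
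\begin{equation}\label{eq:rule}
C_{t+1}(x)=\begin{cases}
B&\text{if }\sum_{y\in x+N}\sigma_t(y)>0,\\
B&\text{if }\sum_{y\in x+N}\sigma_t(y)=0\text{ and }Y_t(x)=1,\\
R&\text{otherwise.}
\end{cases}
\end{equation}
We call this the \emph{network model}. In the \emph{$m$-sample model}, the sums in \eqref{eq:rule} run instead over $m$ agents drawn uniformly, with replacement, from $x+N$, independently for every $x$ and $t$.

Both models are monotone for the order $R<B$. Hence the laws of the processes started from all $R$ and from all $B$ converge monotonically to invariant laws, and every other process driven by the same variables lies between these two. We say that the model is \emph{ergodic} if the two limits coincide, so that the process has the same limit from every initial configuration.

\subsection{Main results}\label{subsec:main}
The \emph{half-space depth} of $N$ (see \cite{Tukey}) is
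\[
D=\frac1n\max_{z\in\R^d}\ \min\bigl\{|N\cap H|:\ H\text{ is a closed half-space containing }z\bigr\}.
\]
It satisfies
\begin{equation}\label{eq:centrepoint}
\frac1{d+1}\leqslant D\leqslant\frac12+\frac1{2n}.
\end{equation}
The lower bound is the centrepoint theorem \cite{Rado}. For the upper bound, take a hyperplane through $z$ that meets no point of $N\setminus\{z\}$. We set
\[
\Delta=Dp_B-(1-D)p_R.
\]

\begin{theorem}\label{thm:network}
For every $d\geqslant1$ there is a constant $c_1=c_1(d)$ such that the following holds for the network model, for all $N\subset\Lambda_L$ and $p_B,p_R\in[0,1]$ with $n\Delta^2\geqslant c_1\log L$.
\begin{enumerate}
\item If $\Delta>0$, the model is ergodic. From every initial configuration,
\[
\lim_{t\to\infty}\Prob[C_t(x)=B]\geqslant1-e^{-n\Delta^2/8}.
\]
\item If $\Delta<0$ and the initial states are i.i.d.\ with $\Prob[C_0(x)=B]\leqslant D$, then
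\[
\Prob[C_t(x)=B]\leqslant e^{-n\Delta^2/8}\quad\text{for all }t\geqslant1.
\]
If moreover $p_B\geqslant p_R$, the model is not ergodic.
\end{enumerate}
\end{theorem}

Thus the critical value of $p_B/p_R$ is $(1-D)/D$, up to a window in which $|\Delta|<\sqrt{c_1n^{-1}\log L}$. No assumption is made on the shape of $N$.

The worst shape consists of $d+1$ cubes at the corners of a simplex. With $e_0=0$ and the standard basis $e_1,\ldots,e_d$, let
\begin{equation}\label{eq:simplex}
N_k=\bigcup_{j=0}^d\bigl(dk\,e_j+\{0,\ldots,k-1\}^d\bigr).
\end{equation}

\begin{corollary}\label{cor:dimension}
Fix $d\geqslant1$ and $0<p_R<p_B\leqslant1$. There is a constant $c=c(d,p_B,p_R)$ such that the following hold.
\begin{enumerate}
\item If $p_B>dp_R$, then part (1) of Theorem~\ref{thm:network} applies to every $N\subset\Lambda_L$ with $n\geqslant c\log L$.
\item If $p_B<dp_R$, then part (2) applies to $N_k$ for all large $k$.
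\item Whatever the ratio $p_B/p_R>1$, part (1) applies to every centrally symmetric $N\subset\Lambda_L$ with $n\geqslant c\log L$.
\item If $p_B\geqslant(e-1)p_R$ and $P\subset\R^d$ is a convex body, then part (1) applies to $N=kP\cap\Z^d$ for all large $k$.
\end{enumerate}
\end{corollary}

One might suspect that the threshold $d$ requires each agent to make many observations. The next result shows that an advantage greater than $d$ suffices for every sample size. It also identifies which fixed point of the tree recursion the lattice selects.

\begin{theorem}\label{thm:sample}
Fix $d\geqslant1$, $m\geqslant2$ and $0<p_R<p_B\leqslant1$. Let $\pi^*$ be the largest fixed point of $g_m$ in $[0,1]$; it exceeds $1/2$. The following hold for the $m$-sample model.
\begin{enumerate}
\item For every $\eps>0$ there is $\delta>0$ with the following property. Suppose that $N\subset\Lambda_L$, that $\log L\leqslant\delta n$, and that no affine hyperplane contains more than $\delta n$ points of $N$. If $p_B>dp_R$, or if $N$ is centrally symmetric, then from every initial configuration
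\[
\bigl|\Prob[C_t(x)=B]-\pi^*\bigr|\leqslant\eps\quad\text{for all }x\text{ and all large }t.
\]
\item Suppose that $1+d\,g_m(v)<(d+1)v$ for some $v\in(0,1/2)$. For $N=N_k$ and the initial configuration all $R$, we have $\sup_t\Prob[C_t(x)=B]\leqslant v+o(1)$ as $k\to\infty$. Such a $v$ exists for all large $m$ if $p_B<dp_R$. It exists for all large $d$ if $g_m(v)<v$ somewhere in $(0,1/2)$.
\end{enumerate}
\end{theorem}

Consider again $m=3$, $p_B=1$ and $\sqrt3-1<p_R<1$. Here $\pi^*=1$, and $g_3(v)<v$ between the two smaller fixed points found in \cite{PS}. These lie below $1/2$ by Lemma~\ref{lem:g}. So the lock-in seen on the tree disappears for large symmetric neighbourhoods as in part (1), in every dimension, and it reappears for the neighbourhoods $N_k$ in high dimensions.

Our method also gives a general dichotomy. Let $\varphi:\{0,1\}^N\to\{0,1\}$ be monotone and not constant. A set $S\subset N$ is a \emph{zero-set} if $\varphi(\omega)=0$ whenever $\omega$ vanishes on $S$. Give each point $(x,t)$ with $t\geqslant1$ a \emph{death mark} with probability $\eps$ and a \emph{birth mark} with probability $\kappa$, all independently. The state at $(x,t)$ is $1$ if there is a birth mark, and $0$ if there is only a death mark. Otherwise it is obtained by applying $\varphi$ to the states on $x+N$ at time $t-1$. Let $\underline\pi(\eps,\kappa)$ be the limiting density of ones from the all-zero configuration.

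\begin{theorem}\label{thm:automata}
\begin{enumerate}
\item Suppose that there is $z\in\R^d$ with
\begin{equation}\label{eq:criterion}
z\in\conv(S\setminus\{z\})\quad\text{for every zero-set }S.
\end{equation}
Then there is $\eps_0>0$ such that, for all $\eps\in(0,\eps_0]$ and all $\kappa\in(0,1]$, the automaton is ergodic and $\underline\pi(\eps,\kappa)\geqslant1-\eps^{1/4}$.
\item If there is no such $z$, then $\lim_{\kappa\to0}\underline\pi(\eps,\kappa)=0$ for every $\eps\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Our results on the learning models leave open the critical window, small neighbourhoods, and neighbourhoods so sparse that $\log L$ is large compared with $n$. Theorem~\ref{thm:sample} locates the share of $B$ but does not assert ergodicity.
\end{remark}

\subsection{Motivation and a discussion of earlier work}\label{subsec:literature}
Whether simple rules of imitation lead to efficient choices is a central question in social learning \cite{EF,BG}. Models of learning from the successes of neighbours on $\Z$, with policies different from \eqref{eq:rule}, were studied in \cite{CX,BRS}. For coordination games it is a familiar principle that symmetric local interaction favours the risk-dominant action \cite{Ellison,Morris}. Corollary~\ref{cor:dimension} confirms this principle for large symmetric neighbourhoods and measures how far it fails when observation is not mutual.

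The appearance of $D$ is easy to explain. When $n$ is large, \eqref{eq:rule} is close to a deterministic threshold rule, akin to those of \cite{GG}, with threshold
\begin{equation}\label{eq:theta}
\theta=\frac{p_R}{p_B+p_R}.
\end{equation}
Under that rule, a large droplet of $B$ can travel at velocity $-z$ without shrinking if every half-space containing $z$ holds more than a fraction $\theta$ of $N$. The same geometry produces the $d/(d+1)$ and $64\%$ majority rules of social choice \cite{Greenberg,CN}.

The closest earlier result is Toom's theorem \cite{Toom}; see \cite{SST} for a modern account and \cite{BrG} for a proof by renormalization. In the notation above, it says that $\underline\pi(0,\kappa)\to0$ as $\kappa\to0$ if the convex hulls of the zero-sets have no common point, and that otherwise $\underline\pi(0,\kappa)=1$ for all $\kappa>0$. Bennett and Grinstein \cite{BeG} stressed that this mechanism can protect a disfavoured phase, and asymmetric majority votes in the plane are examined in \cite{NCA}. Our lock-in statements are applications of this mechanism, with control of the constants.

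The main work lies in the opposite direction. Toom's converse uses droplets that last for ever, so it allows no noise against the invader. In \eqref{eq:rule} such noise is present, and at the boundary of a droplet it can be exponentially more frequent than spontaneous adoption of $B$. Moreover, droplets need not grow under the threshold rule. For example, let $N$ be a large cross along the axes of $\Z^2$, and let $1/4<\theta<1/2$. Then a rectangle of $B$ does not grow at all, and each new layer must be started by a rare event. Theorem~\ref{thm:automata} says exactly when arbitrarily rare events of this kind prevail. Chen \cite{Chen92,Chen94} proved instability under spontaneous births for symmetric contact processes with sexual reproduction. Those are particular nearest-neighbour, continuous-time instances of the phenomenon. We do not know of an earlier general criterion.

Several ideas in the proofs are borrowed. The sorting of faults into islands goes back to G\'acs \cite{Gacs}, and we follow the form given in \cite{DRS}. The use of zonotopes as persistent droplets is Toom's. Growth by induction on the dimension of the faces, and the inspection of the first large cluster, come from bootstrap percolation \cite{Schonmann,AL}. The comparison with planar fronts in \S\ref{sec:sample} is in the spirit of \cite{Weinberger}.

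\subsection{Organization of the paper}
In \S\ref{sec:stability} we prove a version of Toom's theorem in which the permitted noise is polynomial in the range. In \S\ref{sec:invasion} we prove the invasion result, Proposition~\ref{prop:invasion}, which is the core of the paper. Theorem~\ref{thm:network} and Corollary~\ref{cor:dimension} are proved in \S\ref{sec:network}, Theorem~\ref{thm:sample} in \S\ref{sec:sample}, and Theorem~\ref{thm:automata} in \S\ref{sec:automata}.

\section{A quantitative stability estimate}\label{sec:stability}
We write $M^{O(1)}$ for a quantity bounded by a power of $M\geqslant2$ whose exponent depends only on $d$. We use the following form of separation.

\begin{lemma}\label{lem:separation}
If $S\subset\Z^k$ has coordinates bounded by $M$ and $0\notin\conv S$, then some linear form with coefficients bounded by $k!M^k$ is at least $1$ on $S$.
\end{lemma}
\begin{proof}
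The forms that are at least $1$ on $S$ make up a non-empty polyhedron. A minimal face of it is the solution set of some of the equations $\lambda(w)=1$ with $w\in S$. Apply Cramer's rule to these.
\end{proof}

Fix an integer $M\geqslant2$, and give space-time $\Z^d\times\mathbb N_0$ the metric
\[
\rho\bigl((x,t),(y,s)\bigr)=\max\{|x-y|/M,\ |t-s|\}.
\]
Let $E^{+r}$ be the set of points within distance $r$ of $E$. Connectivity always refers to steps of length at most $2$. For $S\subset\Lambda_M$ and $t\geqslant1$, an \emph{$S$-parent} of $(x,t)$ is a point $(x+w,t-1)$ with $w\in S$. A \emph{parent} is a $\Lambda_M$-parent.

A family $\mathcal S$ of subsets of $\Lambda_M$ is \emph{eroding} if their convex hulls have no common point. We write $[E]_{\mathcal S}$ for the smallest superset of $E$ that contains a point whenever it contains an $S$-parent of that point for every $S\in\mathcal S$.

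A random subset $F$ of space-time, whose points we call \emph{faults}, is \emph{$(M,\eps)$-rare} if $\Prob[E\subset F]\leqslant\eps^{|E|}$ for every finite $E$ in which distinct points $(x,t),(y,t)$ with the same time satisfy $|x-y|>2M$. Rare sets will arise in two ways.
\begin{enumerate}[(R1)]
\item Suppose that $F$ is adapted to a filtration. Suppose also that, given the past, the events $\{(x,t)\in F\}$ have probability at most $\eps$ and are independent for sites at mutual distances exceeding $2M$. Then $F$ is $(M,\eps)$-rare, by successive conditioning.
\item If $F$ is $(M,\eps)$-rare, then by a union bound the set of $(x,j)$, $j\geqslant1$, such that $F$ meets $(x+\Lambda_M)\times((j-1)T,jT]$ is $(2M,T|\Lambda_M|\eps)$-rare.
\end{enumerate}

\begin{proposition}\label{prop:stability}
There is $c_2=c_2(d)$ such that, if $F$ is $(M,\eps)$-rare and $\eps\leqslant M^{-c_2}$, then there are sets $U_0\subset U_1\subset U_2$, determined by $F$, with $F\subset U_0$ almost surely and with the following properties.
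\begin{enumerate}
\item $\Prob[p\in U_2]\leqslant\sqrt\eps$ for every point $p$.
\item For $r\geqslant r_0$, the probability that $p$ lies in a component of $U_2$ of diameter greater than $r$ is at most $\exp(-e^{a\sqrt{\log r}})$. Here $a>0$ and $r_0$ depend only on $d$ and $M$.
\item $[U_0]_{\mathcal S}\subset U_1$ and $[U_1]_{\mathcal S}\subset U_2$ for every eroding family $\mathcal S$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Linear forms.} Let $\mathcal S$ be eroding. If $\emptyset\in\mathcal S$, then $[E]_{\mathcal S}=E$, so we assume otherwise. By Helly's theorem there are $S_1,\ldots,S_s\in\mathcal S$, with $s\leqslant d+1$, whose hulls have no common point. Apply Lemma~\ref{lem:separation} to the vectors $(w_1-w_s,\ldots,w_{s-1}-w_s)$ with $w_i\in S_i$. We obtain linear forms $\lambda_1,\ldots,\lambda_s$ with sum zero such that the numbers $b_i=\min_{S_i}\lambda_i$ have sum $b\geqslant1$. Put
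\[
\ell_i(x,t)=s\lambda_i(x)+(sb_i-b)t.
\]
Then $\sum_i\ell_i=0$, and $\ell_i$ increases by at least $1$ on passing to an $S_i$-parent. Each $\ell_i$ is $H$-Lipschitz for $\rho$, where $H=M^{O(1)}$ can be chosen independently of $\mathcal S$ and with $H\geqslant M$.

\textbf{Islands.} Let $K=10H$, and define
\[
\alpha_0=K,\qquad\beta_k=K^{k+4}\alpha_k,\qquad\alpha_{k+1}=K\beta_k,\qquad\gamma_k=K^2\alpha_k.
\]
Note that $\log\beta_k=O((k+1)^2\log M)$. Let $F^{(0)}=F$, and let $F^{(k+1)}$ consist of those $p\in F^{(k)}$ for which some $p'\in F^{(k)}$ has $\alpha_k<\rho(p,p')\leqslant\beta_k$. The set $F_k=F^{(k)}\setminus F^{(k+1)}$ splits into \emph{islands} of diameter at most $\alpha_k$, at mutual distances greater than $\beta_k$. Define
\[
U_j=\bigcup_{k\geqslant0}F_k^{+K^j\alpha_k}\quad(j=0,1,2),\qquad V_k=\bigcup_{h\leqslant k}F_h^{+\gamma_h}.
\]

A \emph{$0$-witness} for $p$ is the set $\{p\}$. A \emph{$(k+1)$-witness} for $p$ is the union of $k$-witnesses for $p$ and for some $p'$ with $\alpha_k<\rho(p,p')\leqslant\beta_k$. If $p\in F^{(k)}$, then $F$ contains a $k$-witness for $p$. Such a witness lies within $\sum_{h<k}\beta_h\leqslant\alpha_k/10$ of $p$. By induction it has $2^k$ points, at mutual distances greater than $2$. The number of $k$-witnesses for $p$ is at most $\prod_{h<k}(3M\beta_h)^{(d+1)2^{k-1-h}}$, which is at most $(M^{O(1)})^{2^k}$. Hence, if $c_2$ is large,
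\begin{equation}\label{eq:witness}
\Prob\bigl[\rho(p,F^{(k)})\leqslant2\gamma_k\bigr]\leqslant\bigl(M^{O(1)}\eps\bigr)^{2^k}\leqslant\bigl(\sqrt\eps/2\bigr)^{2^k}.
\end{equation}
In particular $F=\bigcup_kF_k\subset U_0$ almost surely. Summing \eqref{eq:witness} over $k$ proves (1).

\textbf{Proof of (2).} We claim that connected subsets of $V_k$ have diameter at most $4\gamma_k$. Argue by induction, with $V_{-1}=\emptyset$ and $\gamma_{-1}=0$. The $\gamma_k$-neighbourhoods of distinct islands of $F_k$ are more than $4\gamma_{k-1}+4$ apart, so a connected subset of $V_k$ meets at most one of them. Its diameter is therefore at most $\alpha_k+2\gamma_k+8\gamma_{k-1}+4\leqslant4\gamma_k$.

Suppose that the component of $p$ in $U_2$ has diameter greater than $8\gamma_k$. Follow a path in it from $p$ until the distance from $p$ first exceeds $4\gamma_k$. This path is not contained in $V_k$, so $\rho(p,F^{(h)})\leqslant2\gamma_h$ for some $h>k$. By \eqref{eq:witness} this has probability at most $e^{-2^k}$. Since $\log\gamma_k=O((k+1)^2\log M)$, part (2) follows.

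\textbf{Proof of (3).} Fix $j\in\{0,1\}$. Put $r_k=K^j\alpha_k$ and $E_k=[\bigcup_{h\leqslant k}F_h^{+r_h}]_{\mathcal S}$, with $E_{-1}=\emptyset$. Then $[U_j]_{\mathcal S}=\bigcup_kE_k$, so it suffices to prove by induction that
\begin{equation}\label{eq:closure}
E_k\setminus E_{k-1}\subset F_k^{+Kr_k}.
\end{equation}
The induction hypothesis gives $E_{k-1}\subset V_{k-1}$. Suppose that \eqref{eq:closure} fails, and let $p$ be a counterexample with the least time coordinate.

A point of $E_k\setminus E_{k-1}$ outside $F_k^{+r_k}$ has an $S_i$-parent in $E_k$ for each $i$. It also has some parent in $E_k\setminus E_{k-1}$, since otherwise it would belong to $E_{k-1}$. For each $i\leqslant s$ we can therefore build a path from $p$ inside $E_k\setminus E_{k-1}$ as follows. From a point outside $V_{k-1}^{+1}$, step to an $S_i$-parent. From any other point make an \emph{exceptional} step to any parent in $E_k\setminus E_{k-1}$. Stop on reaching $F_k^{+r_k}$, which must happen because time decreases.

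By the choice of $p$, all later points of these paths lie in $F_k^{+\gamma_k}$. So all $s$ paths stay near a single island, and their endpoints are within $3r_k$ of each other. As $\sum_i\ell_i=0$, the gains of $\ell_i$ along the $i$-th path add up to at most $3sHr_k$.

Now consider one path, of length $l>(K-1)r_k$. For $h<k$, it spends at most $4\gamma_h$ steps within distance $\gamma_h+1$ of any one island of $F_h$, and it comes that close to at most $1+2l/\beta_h$ such islands. The number of exceptional steps is thus at most
\[
\sum_{h<k}4\gamma_h\Bigl(1+\frac{2l}{\beta_h}\Bigr)\leqslant\frac{r_k+l}K\leqslant\frac{2l}K.
\]
The gain along this path is at least $l-(H+1)2l/K\geqslant l/2>3Hr_k$. This holds for each of the $s$ paths, which is a contradiction.
\end{proof}

\section{Invasion in the presence of faults}\label{sec:invasion}
In the next result, $\xi_t$ is the set held by the invader and $G_t$ is the set that it receives by chance. The essential point is that no relation between $\kappa$ and $\eps$ is required.

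\begin{proposition}\label{prop:invasion}
There is $c_3=c_3(d)$ with the following property. Let $L\geqslant2$, $0<\eps\leqslant L^{-c_3}$ and $\kappa\in(0,1]$. Let $z\in q^{-1}\Z^d$, where $q\leqslant L$ is a positive integer and $|z|\leqslant L$. Suppose that random sets $\xi_t\subset\Z^d$ $(t\geqslant0)$, $G_t\subset\xi_t$ $(t\geqslant1)$ and $F\subset\Z^d\times\mathbb N_0$ satisfy the following.
\begin{enumerate}[(H1)]
\item If $t\geqslant1$, $(x,t)\notin F$ and $x\notin\xi_t$, then $z\in\conv\{a\in\Lambda_L\setminus\{z\}:x+a\notin\xi_{t-1}\}$.
\item The sets $G_t$ are independent, and $\Prob[A\subset G_t]\geqslant\kappa^{|A|}$ for every finite $A$.
\item Conditionally on $(G_t)_{t\geqslant1}$, the set $F$ is $(L,\eps)$-rare.
\end{enumerate}
Then, as $t\to\infty$ along the multiples of a suitable multiple of $q$,
\[
\limsup\Prob[-tz\notin\xi_t]\leqslant\eps^{1/4}.
\]
Along the same times, the probability of a \emph{vacant path} from $(-tz,t)$ tends to $0$. By this we mean a sequence $x_t=-tz,x_{t-1},\ldots,x_0$ with $|x_s-x_{s-1}|\leqslant L$ and $x_s\notin\xi_s$ for all $s$.
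\end{proposition}

We may assume that $z=0$. Indeed, apply the map $(x,t)\mapsto(q(x+tz),t)$ to $F$ and to the complements of $\xi_t$ and $G_t$, and replace $L$ by $2L^2$. The hypotheses then hold with $z=0$.

Let $W=\Lambda_L\setminus\{0\}$. A \emph{half} is a set $S=\{w\in W:\lambda(w)>0\}$, where $\lambda$ is a linear form that vanishes nowhere on $W$. By separation, a subset of $W$ is disjoint from some half if and only if its convex hull avoids $0$. Thus (H1) says that, except at faults, $\xi_t$ contains $\Phi(\xi_{t-1})$, where
\[
\Phi(E)=\{x\in\Z^d:\ x+S\subset E\text{ for some half }S\}.
\]

The proof has three steps.
\begin{enumerate}
\item We replace sites by translates of a zonotope. These persist until a fault occurs, and they can be repaired from any side.
\item We exhaust $\Z^d$ by finite sets. Each can repair damage of size $r$ from within, and the next is obtained by adding far fewer than $r$ sites.
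\item We add these sites when chance supplies them, and show that meanwhile the damage stays small.
\end{enumerate}

\subsection{Persistent droplets}
Call $(t_w)_{w\in W}$ \emph{odd} if $t_{-w}=-t_w$ for all $w$. Let
\[
Z=\Bigl\{\frac12\sum_{w\in W}t_ww:\ (t_w)\text{ odd},\ |t_w|\leqslant1\Bigr\},\qquad Z_*=Z\cap\Z^d.
\]

\begin{lemma}\label{lem:zonotope}
We have $Z_*\subset\Phi(Z_*)$. There is $T=L^{O(1)}$ such that $Z_*\subset\Phi^T(Z_*+S)$ for every half $S$.
\end{lemma}
\begin{proof}
Let $y\in Z_*$. If $y$ has a representation with $t_w\leqslant0$, then $y+w\in Z_*$, because we can raise $t_w$ by $1$. So on the set $W_0=\{w\in W:y+w\notin Z_*\}$, every representation of $y$ has $t_w>0$. Suppose that $\sum_{w\in W_0}a_ww=0$ with $a_w\geqslant0$ not all zero. Lower each $t_w$, $w\in W_0$, at rate $a_w$ until one of them vanishes. The result still represents $y$, a contradiction. Hence $0\notin\conv W_0$, and $y\in\Phi(Z_*)$.

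Let $E=Z_*+S$. By the first part, the sets $\Phi^k(E)$ increase with $k$. If $y\in Z_*\setminus E$, then $y-w\notin Z_*$ for all $w\in S$. So $t_w<0$ on $S$, and $y+S\subset Z_*$. Take $\lambda\geqslant1$ on $S$ from Lemma~\ref{lem:separation}. By induction, $\Phi^k(E)$ contains every $y\in Z_*$ with $\lambda(y)>\max_{Z_*}\lambda-k$. The oscillation of $\lambda$ on $Z_*$ is $L^{O(1)}$, which completes the proof.
\end{proof}

\subsection{An exhaustion by round sets}
Call $A\subset\Z^d$ \emph{$r$-round} if, for every $Q\subset A$ of diameter at most $r$ in the supremum norm, there is a half $S$ with $Q+S\subset A$. In this subsection, constants may depend on $d$ and $L$.

\begin{lemma}\label{lem:chain}
There are non-empty finite sets $A_1\subsetneq A_2\subsetneq\cdots$ with union $\Z^d$, and integers $r_i\to\infty$, such that $A_i$ is $r_i$-round and
\begin{equation}\label{eq:chain}
\log|A_{i+1}\setminus A_i|=O\bigl((\log r_i)^{1/3}\bigr),\qquad\log|A_i|=O\bigl((\log r_i)^{3^d}\bigr).
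\end{equation}
\end{lemma}

\begin{proof}
For a subspace $E$ spanned by vectors of $W$, define $Z_E$ like $Z$, with $W\cap E$ in place of $W$. For each facet of $Z_E$, fix a rational linear form $\nu$ on $\R^d$ that equals $1$ on the facet and is at most $1$ on $Z_E$. Then $\frac12\sum_{w\in W\cap E}|\nu(w)|=1$, and the facet is
\begin{equation}\label{eq:facet}
u_\nu+Z_{E'},\quad\text{where }u_\nu=\frac12\sum_{w\in W\cap E}\sgn(\nu(w))\,w\ \text{ and }\ E'=E\cap\ker\nu.
\end{equation}
The subspace $E'$ is again spanned by vectors of $W$. Only finitely many pairs $(E,\nu)$ occur.

\textbf{Generic centres.} Call $(o,E)$ \emph{generic} if $o+E$ is the smallest rational affine subspace containing the point $o$. In that case, for every $s>0$, at most one facet of $o+sZ_E$ contains lattice points. Indeed, if the facets given by $\nu$ and $\nu'$ both did, then $(\nu-\nu')(o)$ would be rational, although $\nu-\nu'$ does not vanish on $E$. It follows that all lattice points of the relative boundary lie in the relative interior of a single facet.

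Write that facet as $o'+sZ_{E'}$, with $o'=o+su_\nu$, and let $y$ be a lattice point in it. The map $x\mapsto x+\nu(y-x)u_\nu$ is a rational affine map of $o+E$ onto $o'+E'$, and it sends $o$ to $o'$. Under this map, the preimage of a proper rational affine subspace is a proper rational affine subspace. So $(o',E')$ is generic too.

\textbf{The construction.} Let $\psi(s)=\exp((\log s)^{1/3})$, so that $e<\psi(s)<s$ for $s>e$. For generic $(o,E)$ and $s>e$, the following recursive procedure $\mathrm{Fill}(o,E,s)$ adds the lattice points of $\relint(o+sZ_E)$ to the current set.
\begin{enumerate}[(i)]
\item In one \emph{move}, add the lattice points of $\relint(o+\psi(s)Z_E)$.
\item Let a radius $s'$ increase through $[\psi(s),s)$. Whenever a facet $o'+s'Z_{E'}$ of $o+s'Z_E$ contains lattice points, run $\mathrm{Fill}(o',E',s')$. This happens finitely many times.
\end{enumerate}
If $E=\{0\}$, step (i) adds the point $o$ and step (ii) is void. Choose $o_d$ with $(o_d,\R^d)$ generic. Start with the lattice points of the interior of $o_d+3Z$, and carry out step (ii) with $s'$ increasing through $[3,\infty)$. Let $A_1,A_2,\ldots$ be the sets present just before the successive non-empty moves. Their union is $\Z^d$.

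By inspecting the calls that are active before a move, we see that each of these sets has the form
\[
A=\Z^d\cap\bigcup_{j=k}^d\relint P_j,\qquad P_j=o_j+s_jZ_{E_j},\qquad\dim E_j=j,
\]
for some $k\geqslant1$. For $k<j\leqslant d$, the facet of $P_j$ that contains lattice points is $o_{j-1}+s_jZ_{E_{j-1}}$, and $\psi(s_j)\leqslant s_{j-1}\leqslant s_j$. We denote the form of this facet by $\nu_j$. In particular $P_k\subset\cdots\subset P_d$.

The next move adds $O(\psi(s_k)^d)$ points. Also $|A|=O(s_d^d)$ and $\log s_d\leqslant(\log s_k)^{3^d}$, so $s_k\to\infty$ along the sequence. It remains to show that $A$ is $r$-round with $r=\lfloor cs_k\rfloor$, for a small constant $c>0$ and all large $s_k$. We can then discard finitely many sets and renumber.

\textbf{Roundness.} Let $Q\subset A$ be non-empty with diameter at most $r$. Call $w\in W$ \emph{forbidden} if $y+w\notin A$ for some $y\in Q$. We must show that $0$ is not in the convex hull of the forbidden vectors.

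Let $i$ be the least index such that $Q$ meets $\relint P_i$, and fix $y_0$ in that intersection. Represent $y_0$ in $P_i$, and extend the coefficients by $t_w=s_j\sgn\nu_j(w)$ for $w\in E_j\setminus E_{j-1}$ and $j>i$. By \eqref{eq:facet}, this single odd family satisfies, for every $j\geqslant i$,
\begin{equation}\label{eq:representation}
y_0=o_j+\frac12\sum_{v\in W\cap E_j}t_vv,\qquad|t_v|\leqslant s_j\ \text{ on }W\cap E_j.
\end{equation}

Let $w$ be forbidden because of $y\in Q\cap\relint P_h$, where $h\geqslant i$. Let $j=j(w)$ be the least index $j\geqslant h$ with $w\in E_j$. Then $y\in P_j$, while $y+w$ lies in $o_j+E_j$ but not in $\relint P_j$. So some facet form $\nu$ of $Z_{E_j}$ satisfies
\[
\nu(y+w-o_j)\geqslant s_j\geqslant\nu(y-o_j).
\]
If $\nu(w)=0$, the lattice point $y$ lies on this facet. Then $j>h$ and $\nu=\nu_j$, so $w\in E_{j-1}$, contrary to the choice of $j$. Hence $\nu(w)>0$. Moreover, by \eqref{eq:representation},
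\[
\frac12\sum_{v\in W\cap E_j}\bigl(s_j|\nu(v)|-t_v\nu(v)\bigr)=s_j-\nu(y_0-o_j)\leqslant\nu(y+w-y_0)=O(r+1).
\]
The terms on the left are non-negative. A term with $\nu(v)\neq0$ and $t_v\nu(v)\leqslant0$ would be at least a fixed positive multiple of $s_k$. For small $c$ and large $s_k$ we conclude that
\begin{equation}\label{eq:signs}
t_v\nu(v)>0\quad\text{for all }v\in W\cap E_j\text{ with }\nu(v)\neq0.
\end{equation}
In particular, $t_w>0$ for every forbidden $w$.

Suppose that a combination of forbidden vectors with positive coefficients vanishes. Among these vectors choose $w$ with $j(w)$ largest, and let $\nu$ be the form found above. All the vectors lie in $E_{j(w)}$ and have $t_v>0$. So $\nu$ is non-negative on them by \eqref{eq:signs}, and it is positive on $w$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:invasion}}
Take $T$ from Lemma~\ref{lem:zonotope}, and choose an even $M=L^{O(1)}$ with $Z_*+\Lambda_{TL}\subset\Lambda_{M/2}$. Let
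\[
\zeta_j=\{y\in\Z^d:\ y+Z_*\subset\xi_{jT}\}.
\]
Let $F'$ be the set of $(y,j)$, $j\geqslant1$, such that $F$ meets $(y+\Lambda_{M/2})\times((j-1)T,jT]$. By Lemma~\ref{lem:zonotope}, for $j\geqslant1$,
\begin{equation}\label{eq:coarse}
(y,j)\notin F'\text{ and }y\notin\zeta_j\quad\Longrightarrow\quad y\notin\zeta_{j-1}\text{ and }y+S\not\subset\zeta_{j-1}\text{ for every half }S.
\end{equation}
If $c_3$ is large, then by (R2) the set $F'$ is $(M,\sqrt\eps)$-rare conditionally on $(G_t)$, and $\sqrt\eps\leqslant M^{-c_2}$. Let $U_0,U_1,U_2$ be the sets that Proposition~\ref{prop:stability} associates with $F'$. Note that $\{\{0\},S\}$ is an eroding family for every half $S$.

\textbf{The growing droplet.} Fix a large $i_0$. Let $\tau_{i_0}$ be the first $j\geqslant1$ with $A_{i_0}+Z_*\subset G_{jT}$. For $i\geqslant i_0$, let $\tau_{i+1}$ be the first $j\geqslant\tau_i+r_i$ with $(A_{i+1}\setminus A_i)+Z_*\subset G_{jT}$. These times are functions of $(G_t)$. By (H2) they are almost surely finite, and
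\[
\Exp[\tau_{i+1}-\tau_i]\leqslant r_i+\kappa^{-|Z_*|\,|A_{i+1}\setminus A_i|}.
\]
Put
\[
\mathcal A_i=A_i\times[\tau_i,\tau_{i+1}),\qquad\mathcal A=\bigcup_{i\geqslant i_0}\mathcal A_i,\qquad\mathcal D=\{(y,j)\in\mathcal A:\ y\notin\zeta_j\}.
\]
A site belongs to $\zeta_j$ at the time when it enters $\mathcal A$. So $(y,j)\in\mathcal D$ implies $(y,j-1)\in\mathcal A$.

Let $\mathcal G$ be the event that, for every $i\geqslant i_0$, each component of $U_2$ meeting $\mathcal A_i$ has diameter at most $r_i/(2M)$. Conditioning on $(G_t)$ and using Proposition~\ref{prop:stability}(2), we get
\[
\Prob[\mathcal G^c]\leqslant\sum_{i\geqslant i_0}|A_i|\Bigl(r_i+\kappa^{-|Z_*|\,|A_{i+1}\setminus A_i|}\Bigr)\exp\Bigl(-e^{a\sqrt{\log(r_i/(2M))}}\Bigr).
\]
By \eqref{eq:chain}, for every fixed $\kappa>0$ the $i$-th term is eventually at most $|A_i|^{-2}\leqslant i^{-2}$. Hence $\Prob[\mathcal G]\to1$ as $i_0\to\infty$.

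\textbf{On $\mathcal G$ we have $\mathcal D\subset U_2$.} Otherwise, let $p$ be a point of $\mathcal D\setminus U_2$ with the least time coordinate. Let $\mathcal K$ be the set of points reached from $p$ by one or more steps to parents within $\mathcal D$. Then $\mathcal K\subset U_2$. The set $\mathcal K$ is connected, because the parents of $p$ are within distance $2$ of each other, and its time coordinates form an interval.

If $\mathcal K$ meets $\mathcal A_i$, its diameter is at most $r_i/(2M)$, whereas $\tau_{i+1}-\tau_i\geqslant r_i$. So $\mathcal K$ cannot cross a whole stage, and $\mathcal K\subset\mathcal A_i\cup\mathcal A_{i+1}$ for some $i$. By roundness there are halves $S$ and $S'$ such that
\[
y+S\subset A_i\ \text{ for }(y,j)\in\mathcal K\cap\mathcal A_i,\qquad y+S'\subset A_{i+1}\ \text{ for }(y,j)\in\mathcal K\cap\mathcal A_{i+1}.
\]
Let $(y,j)\in\mathcal K\cup\{p\}$ lie outside $F'$. By \eqref{eq:coarse}, the point $(y,j-1)$ is in $\mathcal K$. By \eqref{eq:coarse} again, $(y,j)$ has an $S$-parent in $\mathcal K$ if $j\leqslant\tau_{i+1}$, and an $S'$-parent in $\mathcal K$ otherwise. Induction on $j$ now shows that the points of $\mathcal K\cup\{p\}$ with $j\leqslant\tau_{i+1}$ lie in $[U_0]_{\{\{0\},S\}}\subset U_1$. The remaining points then lie in $[U_1]_{\{\{0\},S'\}}\subset U_2$. Thus $p\in U_2$, a contradiction.

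\textbf{Conclusion.} Fix an integer $r\geqslant r_0$. Since the sets $A_i$ exhaust $\Z^d$, the ball of radius $r+1$ around $(0,j)$ lies in $\mathcal A$ with probability tending to $1$ as $j\to\infty$. Assume that this happens and that $\mathcal G$ occurs. As $0\in Z_*$, we have $\zeta_j\subset\xi_{jT}$. So $0\notin\xi_{jT}$ implies $(0,j)\in U_2$, an event of probability at most $\eps^{1/4}$. A vacant path from $(0,jT)$, observed at the multiples of $T$, gives $r+1$ successive steps to parents within $\mathcal D$. It therefore puts $(0,j)$ in a component of $U_2$ of diameter greater than $r$. Both assertions follow on letting $j$, then $r$, and then $i_0$ tend to infinity.\qed

\section{Proofs of Theorem~\ref{thm:network} and Corollary~\ref{cor:dimension}}\label{sec:network}
We begin with a device that is used again in \S\ref{sec:sample}. Suppose that $p_R<1$. For small $\chi>0$ we can write
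\begin{equation}\label{eq:split}
X^R_t(x)=X'_t(x)X''_t(x),\qquad Y_t(x)=\max\{Y'_t(x),Y''_t(x)\},
\end{equation}
with independent Bernoulli variables such that $\Prob[X''_t(x)=0]=\Prob[Y''_t(x)=1]=\chi$. The parameter of $X'$ is $p'_R=p_R/(1-\chi)$, and that of $Y'$ tends to $1/2$ as $\chi\to0$. Let
\begin{equation}\label{eq:seeds}
G_t=\{x:\ Y''_{t-1}(x)=1\text{ and }X''_{t-1}(y)=0\text{ for all }y\in x+N\}.
\end{equation}
In both models, every agent of $G_t$ is in state $B$ at time $t$. These sets satisfy (H2) with $\kappa=\chi^{n+1}$.

\subsection{Proof of part (1) of Theorem~\ref{thm:network}}
Since $|\Delta|\leqslant1$, we have $n\Delta\geqslant8$ if $c_1$ is large. This forces $p_R<1$, because $p_R=1$ would give $\Delta\leqslant2D-1\leqslant1/n$. Choose $\chi$ so small that $p'_R\leqslant p_R+\Delta/4$.

The points at which the maximum defining $D$ is attained form the polytope
\[
\bigcap\{\conv S:\ S\subset N,\ |S|>n-nD\}.
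\]
It is cut out by linear inequalities with integer coefficients of size $L^{O(1)}$. Let $z$ be one of its vertices. Then $|z|\leqslant L$, and by Cramer's rule $z\in q^{-1}\Z^d$ with $q=L^{O(1)}$. Put $L'=\max\{L,q\}$.

Start from all $R$, and let $\xi_t=\{x:C_t(x)=B\}$. For $t\geqslant1$, declare $(x,t)$ a fault if $x+N$ contains at least $nD-1$ points of $\xi_{t-1}$ and yet
\[
\sum_{y\in(x+N)\cap\xi_{t-1}}X^B_{t-1}(y)-\sum_{y\in(x+N)\setminus\xi_{t-1}}X'_{t-1}(y)\leqslant0.
\]
Condition on the past and on all the variables $X''$ and $Y''$. When the first requirement holds, this sum has mean at least
\[
(nD-1)p_B-(n-nD+1)p'_R\geqslant\tfrac34n\Delta-2\geqslant\tfrac12n\Delta.
\]
Its $n$ terms are independent, and each ranges over an interval of length $1$. By Hoeffding's inequality, a fault has conditional probability at most $\eps=e^{-n\Delta^2/2}$. So (H3) holds by (R1).

Suppose that $z$ is not in the convex hull appearing in (H1). Then some closed half-space $H$ containing $z$ has $x+a\in\xi_{t-1}$ for all $a\in(N\cap H)\setminus\{z\}$. There are at least $nD-1$ such $a$. So $x\in\xi_t$ unless $(x,t)$ is a fault, and (H1) holds.

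For large $c_1$ we have $\eps\leqslant(L')^{-c_3}$, and Proposition~\ref{prop:invasion} applies with $L'$. As $\Prob[C_t(x)=B]$ is independent of $x$ and non-decreasing in $t$, its limit is at least $1-e^{-n\Delta^2/8}$.

Now run the process from all $B$ with the same variables. If the two processes differ at $(x,t)$ with $t\geqslant1$, they differ somewhere in $x+N$ at time $t-1$. Wherever they differ, the lower one is in state $R$. So a disagreement at $(-tz,t)$ produces a vacant path. The probability of a disagreement at $(x,t)$ is independent of $x$ and non-increasing in $t$, and hence it tends to $0$. This proves ergodicity.\qed

\subsection{Proof of part (2) of Theorem~\ref{thm:network}}
Let $\mathcal S$ be the family of subsets of $N$ with at least $n-nD$ points. Every $z\in\R^d$ lies in a closed half-space containing at most $nD$ points of $N$. The remaining points form a member of $\mathcal S$ whose hull avoids $z$. So $\mathcal S$ is eroding.

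Declare $(x,1)$ a fault if $C_1(x)=B$. For $t\geqslant2$, declare $(x,t)$ a fault if $C_t(x)=B$ although at most $nD$ agents of $x+N$ were in state $B$ at time $t-1$. In either case a fault requires a sum of $n$ independent signals in $[-1,1]$, with mean at most $n\Delta<0$, to be non-negative; for $t\geqslant2$ we condition on the past. By Hoeffding's inequality and (R1), the set $F$ of faults is $(L,e^{-n\Delta^2/2})$-rare.

If $t\geqslant1$, $C_t(x)=B$ and $(x,t)\notin F$, then $t\geqslant2$ and $(x,t)$ has an $S$-parent in state $B$ for every $S\in\mathcal S$. So all points in state $B$ with $t\geqslant1$ lie in $[F]_{\mathcal S}$. Proposition~\ref{prop:stability} gives $\Prob[C_t(x)=B]\leqslant e^{-n\Delta^2/4}$.

Exchanging the two technologies replaces $\Delta$ by $\Delta-(p_B-p_R)$. If $p_B\geqslant p_R$, the same bound therefore holds for $\Prob[C_t(x)=R]$ when the process starts from all $B$. The bound is less than $1/2$, so the model is not ergodic.\qed

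\subsection{Proof of Corollary~\ref{cor:dimension}}\label{subsec:corollary}
By \eqref{eq:centrepoint} we have $\Delta\geqslant(p_B-dp_R)/(d+1)$, which gives (1).

Consider the $d+1$ sets obtained from $N_k$ by omitting one cube. If the cube with index $j\geqslant1$ is omitted, the rest lies in $\{x_j\leqslant k-1\}$. If the cube with index $0$ is omitted, the rest lies in $\{x_1+\cdots+x_d\geqslant dk\}$. These half-spaces have no common point, so the $d+1$ sets form an eroding family. Every point thus lies in a closed half-space that meets at most one cube, and $D=1/(d+1)$. Since $n=(d+1)k^d$ and we can take $L=(d+1)k$, this gives (2).

A closed half-space containing a centre of symmetry of $N$ holds at least half of $N$. In that case $\Delta\geqslant(p_B-p_R)/2$, which gives (3).

By Gr\"unbaum's theorem \cite{Grunbaum}, every closed half-space containing the centroid of $P$ holds at least a fraction $(d/(d+1))^d>1/e$ of its volume. Counting lattice points of $kP$ in a half-space, instead of volume, causes an error $O(k^{d-1})$, uniformly in the half-space. Hence $\liminf_kD>1/e$. As $\Delta\geqslant(eD-1)p_R$, this gives (4).\qed

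\section{Proof of Theorem~\ref{thm:sample}}\label{sec:sample}
We write $g=g_m$, and $g^k$ for its $k$-th iterate. The proof of part (1) has three steps. We first establish an exact inequality for $g$. With Helly's theorem, it yields one point that is reached by planar fronts of all directions. We then apply Proposition~\ref{prop:invasion} to the set of sites around which the share of $B$ is close to $\pi^*$.

\subsection{Two properties of the tree recursion}

\begin{lemma}\label{lem:g}
Let $0<p_R<p_B\leqslant1$. Then $g$ is non-decreasing, $\pi^*>1/2$, and $g^k(v)\to\pi^*$ for every $v\in[\theta,1]$, with $\theta$ as in \eqref{eq:theta}. If $\tilde g$ and $\tilde\pi^*$ correspond to parameters with $p_R<\tilde p_R<\tilde p_B<p_B$, then $\tilde g<g$ on $[0,1]$ and $\tilde\pi^*<\pi^*$.
\end{lemma}
\begin{proof}
Let $\Psi(a,b)$ be the right side of \eqref{eq:g} when the summands equal $1$, $-1$ and $0$ with probabilities $a$, $b$ and $c=1-a-b$. Let $P_i$ be the probability that $m-1$ such summands add up to $i$. Changing one summand from $0$ to $\pm1$ gives
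\[
\partial_a\Psi=\frac m2(P_0+P_{-1}),\qquad\partial_b\Psi=-\frac m2(P_0+P_1).
\]
Since $P_0\geqslant c^{m-1}$, the function $\Psi$ is strictly increasing in $a$ and strictly decreasing in $b$ where $c>0$. So $g$ is non-decreasing, $\tilde g<g$, and $g(1/2)>g(\theta)=1/2$.

We have $P_1=aV$ and $P_{-1}=bV$, where $V$, like $P_0$, is a polynomial in $ab$ and $c$ with non-negative coefficients. With $a=p_Bv$ and $b=p_R(1-v)$, it follows that
\[
g'(v)=\frac m2\bigl\{(p_B+p_R)P_0+p_Bp_RV\bigr\}.
\]
Both $ab$ and $c$ are non-increasing for $v\in[1/2,1]$, so $g$ is concave there. Hence $\pi^*$ is its only fixed point in this interval, with $g(v)>v$ on $[1/2,\pi^*)$ and $g(v)<v$ on $(\pi^*,1]$. This gives the convergence, because $g$ maps $[\theta,1]$ into $[1/2,1]$. Finally, $g(\tilde\pi^*)>\tilde\pi^*$ implies $\tilde\pi^*<\pi^*$.
\end{proof}

The next lemma replaces the law of large numbers. It is the reason why the same threshold works for all $m$.

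\begin{lemma}\label{lem:cover}
Let $J\geqslant2$ and $p_B\geqslant(J-1)p_R$. If $v_1,\ldots,v_J\in[0,1]$ and $\sum_jv_j\geqslant1$, then $\sum_jg(v_j)\geqslant1$.
\end{lemma}
\begin{proof}
By monotonicity we may assume that $\sum_jv_j=1$. We couple $J$ signals as follows. Choose an index $I$ with $\Prob[I=j]=v_j$. Given $I$, let the $I$-th signal be $1$ on an event of probability $p_B$, and $0$ otherwise. Inside this event choose $J-1$ disjoint events of probability $p_R$, one for each $j\neq I$. Let the $j$-th signal be $-1$ on its event, and $0$ otherwise.

The $j$-th signal then equals $1$ with probability $p_Bv_j$ and $-1$ with probability $p_R(1-v_j)$, and the $J$ signals have a non-negative sum. Adding $m$ independent copies gives $\Sigma_1,\ldots,\Sigma_J$ with $\sum_j\Sigma_j\geqslant0$. Either some $\Sigma_j$ is positive or all of them vanish. In both cases $\sum_j(\mathbf 1_{\Sigma_j>0}+\frac12\mathbf 1_{\Sigma_j=0})\geqslant1$. Take expectations.
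\end{proof}

\subsection{Planar fronts}
Let $J=d+1$ if $p_B>dp_R$. Otherwise $N$ is centrally symmetric, and we let $J=2$. In both cases $\theta<1/J$. Choose $\tilde p_B,\tilde p_R$ as in Lemma~\ref{lem:g}, with $\tilde p_B\geqslant(J-1)\tilde p_R$. Next choose $\gamma$ and then $k\geqslant1$ such that
\[
\max\{\tilde\pi^*,\pi^*-\eps/2\}<\gamma<\pi^*,\qquad\tilde g^k(1)\leqslant\gamma<g^k(\theta).
\]
Write $g_\eta=\max\{g-\eta,0\}$. By continuity we can choose $\eta>0$ such that
\begin{equation}\label{eq:eta}
\theta\leqslant\frac1J-2\eta,\qquad g_\eta^k(\theta)\geqslant\gamma,\qquad g_\eta(v')\geqslant\tilde g(v)\ \text{ for }v,v'\in[0,1]\text{ with }v'\geqslant v-2\eta.
\end{equation}
None of these choices depends on $N$. For $f:\Z^d\to[0,1]$, define the monotone operator
\[
\mathcal Qf(x)=\max\Bigl\{\frac1n\sum_{a\in N}g(f(x+a))-\eta,\ 0\Bigr\}.
\]

\begin{lemma}\label{lem:front}
Suppose that no hyperplane contains more than $\eta n$ points of $N$. Then there are $T\geqslant2$ and $x^*\in\Z^d$ such that, for every Euclidean unit vector $e$,
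\[
\mathcal Q^T\bigl(\gamma\mathbf 1_{\{x\cdot e>0\}}\bigr)(x^*)\geqslant\gamma.
\]
Both $T$ and $|x^*|$ are bounded by a power of $L$ whose exponent does not depend on $N$ or $L$.
\end{lemma}

\begin{proof}
Define profiles on $\R$ by
\[
U^e_0=\mathbf 1_{[0,\infty)},\qquad U^e_{t+1}(s)=\frac1n\sum_{a\in N}\tilde g\bigl(U^e_t(s+a\cdot e)\bigr).
\]
Each $U^e_t$ is non-decreasing and right-continuous. It equals $\tilde g^t(0)$ to the left of $-t\max_{a\in N}|a\cdot e|$, and $\tilde g^t(1)\geqslant1/2$ far to the right.

\textbf{A common point.} We claim that for every $t$ there is $x_t\in\R^d$ with
\begin{equation}\label{eq:common}
|x_t|\leqslant tL\quad\text{and}\quad U^e_t(x_t\cdot e)\geqslant1/J\ \text{ for all }e.
\end{equation}
First suppose that $p_B>dp_R$, so that $J=d+1$. If $\tilde g^t(0)\geqslant1/J$, take $x_t=0$. Otherwise $\{s:U^e_t(s)\geqslant1/J\}=[b_e,\infty)$ for some $b_e\in\R$, and we need a point common to the half-spaces $\{x\cdot e\geqslant b_e\}$. Those in the coordinate directions intersect within $[-tL,tL]^d$. If there is no common point, then by compactness and Helly's theorem, $J$ of the half-spaces already have none. Call their directions $e^1,\ldots,e^J$. By Farkas's lemma there are $\lambda_j\geqslant0$ with $\sum_j\lambda_je^j=0$ and $\sum_j\lambda_jb_{e^j}>0$. Choose $s_j<b_{e^j}$ with $\sum_j\lambda_js_j\geqslant0$. The half-spaces $\{x\cdot e^j+s_j\geqslant0\}$ then cover $\R^d$. So the inequality
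\[
\sum_{j=1}^JU^{e^j}_l(x\cdot e^j+s_j)\geqslant1\quad\text{for all }x\in\R^d
\]
holds for $l=0$. By Lemma~\ref{lem:cover}, applied to $\tilde g$, it holds for all $l$. But for $l=t$ and $x=0$ every term is less than $1/J$, a contradiction.

In the other case, $J=2$ and $N=2z-N$ for some $z$. Let $V_t(s)=U^e_t(s-tz\cdot e)$. Then $V_{t+1}(s)$ is the average of $\tilde g(V_t(s+(a-z)\cdot e))$ over $a\in N$. By symmetry and Lemma~\ref{lem:cover}, the inequality $V_t(s)+V_t(-s)\geqslant1$ passes from $t$ to $t+1$. So $V_t(0)\geqslant1/2$, and $x_t=-tz$ satisfies \eqref{eq:common}.

\textbf{A gain in speed.} A non-degenerate lattice simplex has volume at least $1/d!$. A slab of width $h$ meets $[-L,L]^d$ in volume at most $h(2L\sqrt d)^{d-1}$. Let $1/h=2\,d!\,(2L\sqrt d)^{d-1}$. The points of $N$ in a closed slab of width $h$ then lie on a hyperplane, so there are at most $\eta n$ of them. Writing $\tilde g\circ U^e_t$ as the integral of the indicators of its superlevel sets, we obtain
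\begin{equation}\label{eq:slab}
U^e_{t+1}(s)\geqslant U^e_{t+1}(s+h)-\eta.
\end{equation}

Let $f_t=\mathcal Q^t(\gamma\mathbf 1_{\{x\cdot e>0\}})$ and $r=kL\sqrt d$. By \eqref{eq:eta}, we have $f_k\geqslant\tilde g^k(0)$ everywhere, and $f_k(x)\geqslant g_\eta^k(\gamma)\geqslant\gamma\geqslant\tilde g^k(1)$ when $x\cdot e>r$. Hence $f_k(x)\geqslant U^e_k(x\cdot e-3r)$. By induction, using \eqref{eq:eta} and \eqref{eq:slab},
\[
f_t(x)\geqslant U^e_t\bigl(x\cdot e-3r+(t-k)h\bigr)-2\eta\quad\text{for all }t\geqslant k.
\]
Take $t=k+\lceil5r/h\rceil$. By \eqref{eq:common}, we have $f_t\geqslant1/J-2\eta\geqslant\theta$ within Euclidean distance $2r$ of $x_t$. Let $x^*$ be a lattice point nearest to $x_t$, and let $T=t+k$. Then $f_T(x^*)\geqslant g_\eta^k(\theta)\geqslant\gamma$.
\end{proof}

\subsection{Proof of part (1) of Theorem~\ref{thm:sample}}
Let $u_t(x)$ be the fraction of $x+N$ that is in state $B$ at time $t$. For a translation-invariant initial law, $\Exp u_t(x)=\Prob[C_t(0)=B]$. Note that $n\geqslant(\log2)/\delta$ is large when $\delta$ is small. Below, $c>0$ denotes constants that do not depend on $N$ or $L$.

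Use \eqref{eq:split}. Let $C'_t\leqslant C_t$ be computed from $C_{t-1}$ with $X'$ and $Y'$ in place of $X^R$ and $Y$. Declare $(x,t)$ a fault if the fraction of $y\in x+N$ with $C'_t(y)=B$ is less than $\mathcal Qu_{t-1}(x)$. Then
\begin{equation}\label{eq:lower}
u_t(x)\geqslant\mathcal Qu_{t-1}(x)\quad\text{unless }(x,t)\text{ is a fault.}
\end{equation}
Condition on the past and on all the variables $X''$ and $Y''$. Fix a small tolerance. By Hoeffding's inequality, outside an event of probability $4ne^{-cn}$, the following holds for every $y\in x+N$: the fractions of $B$-successes and of primed $R$-successes in $y+N$ are within this tolerance of $p_Bu_{t-1}(y)$ and $p'_R(1-u_{t-1}(y))$. Given the outcomes, the states $C'_t(y)$ are independent. If $\chi$ and the tolerance are small, each equals $B$ with probability within $\eta/2$ of $g(u_{t-1}(y))$. A second application of Hoeffding's inequality bounds the conditional probability of a fault by $e^{-cn}$ for large $n$. Only fresh variables attached to $x+\Lambda_{2L}$ are involved. By (R1), the faults are conditionally $(2L,e^{-cn})$-rare.

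The same argument, without the splitting, shows that for every fixed $\eta'>0$,
\begin{equation}\label{eq:upper}
u_t(x)\leqslant\frac1n\sum_{a\in N}g(u_{t-1}(x+a))+\eta'\quad\text{outside a }(2L,e^{-cn})\text{-rare set,}
\end{equation}
for large $n$, where $c$ now depends on $\eta'$.

Start from all $R$, let $\delta\leqslant\eta$, and take $T$ and $x^*$ from Lemma~\ref{lem:front}. Set
\[
\xi_j=\{x:u_{jT}(x)\geqslant\gamma\},\qquad z=-x^*,\qquad L'=|x^*|+2TL.
\]
Let $F$ be the set of $(x,j)$ such that $(x+\Lambda_{TL})\times((j-1)T,jT]$ contains a fault. We check the hypotheses of Proposition~\ref{prop:invasion} with $L'$ in place of $L$.

Suppose that $(x,j)\notin F$ and that $z$ is outside the hull in (H1). Then there is a unit vector $e$ such that $x+a\in\xi_{j-1}$ for all $a\in\Lambda_{L'}$ with $(a-z)\cdot e>0$. The value of $\mathcal Q^Tf$ at $x$ depends only on the values of $f$ on $x+\Lambda_{TL}$. So \eqref{eq:lower} and Lemma~\ref{lem:front}, with the origin moved to $x+z$, give $x\in\xi_j$. This is (H1).

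With $G_t$ from \eqref{eq:seeds}, the sets $\{x:x+N\subset G_{jT}\}\subset\xi_j$ satisfy (H2). By (R2), hypothesis (H3) holds with the parameter $T|\Lambda_{TL}|e^{-cn}$. Recall that $T$ and $L'$ are bounded by fixed powers of $L\leqslant e^{\delta n}$. For small $\delta$, this parameter is thus at most $(L')^{-c_3}$ and at most $(\eps/2)^4$. Proposition~\ref{prop:invasion} and monotonicity in $t$ give
\[
\lim_{t\to\infty}\Prob[C_t(0)=B]\geqslant\gamma-\eps/2>\pi^*-\eps.
\]

Now start from all $B$. Choose $l$ with $g^l(1)<\pi^*+\eps/2$. If $\eta'$ is small, then \eqref{eq:upper} gives $u_l(0)\leqslant\pi^*+\eps/2$ outside an event of probability $l|\Lambda_{lL}|e^{-cn}$. For small $\delta$ it follows that $\Prob[C_t(0)=B]\leqslant\pi^*+\eps$ for all $t\geqslant l$. Every other process lies between these two.\qed

\subsection{Proof of part (2) of Theorem~\ref{thm:sample}}
Choose $\eta'>0$ with $(1+d\,g(v))/(d+1)+\eta'\leqslant v$, and let $F$ be the rare set in \eqref{eq:upper}. Let $\mathcal S$ be the eroding family from \S\ref{subsec:corollary}, whose members are the unions of $d$ of the cubes of $N_k$.

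Suppose that $(x,t)\notin F$, and that $u_{t-1}\leqslant v$ on $x+S$ for some $S\in\mathcal S$. Then \eqref{eq:upper} gives $u_t(x)\leqslant v$. Since $u_0=0$, the set $\{(x,t):u_t(x)>v\}$ is contained in $[F]_{\mathcal S}$. For large $k$, Proposition~\ref{prop:stability} yields $\Exp u_t(x)\leqslant v+e^{-cn/2}$ for all $t$.

If $p_B<dp_R$, take $v\in(1/(d+1),\theta)$. Then $g_m(v)\to0$ as $m\to\infty$ by the law of large numbers, so the hypothesis holds for large $m$. The last assertion follows on dividing the hypothesis by $d+1$ and letting $d\to\infty$.\qed

\section{Proof of Theorem~\ref{thm:automata}}\label{sec:automata}
Let $\mathcal S$ be the family of zero-sets, and let $P=\bigcap_{S\in\mathcal S}\conv S$. This is a rational polytope, possibly empty. Every solution of \eqref{eq:criterion} lies in $P$, and every non-lattice point of $P$ is a solution. We start the automaton from the all-zero configuration and let $\xi_t$ be its set of ones.

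\subsection{Proof of part (1)}
We may take $z$ rational, since $P$ is either a single rational point or contains a rational non-lattice point. Enlarge $L$ so that it bounds the common denominator of the coordinates of $z$. Let $F$ be the set of death marks, and let $G_t$ be the set of sites with a birth mark at time $t$. If $(x,t)\notin F$ and $x\notin\xi_t$, then $\{a\in N:x+a\notin\xi_{t-1}\}$ is a zero-set. So \eqref{eq:criterion} gives (H1), while (H2) and (H3) are immediate. For $\eps\leqslant L^{-c_3}$, Proposition~\ref{prop:invasion} gives the bound on $\underline\pi$. Ergodicity follows from the absence of vacant paths, exactly as in \S\ref{sec:network}.\qed

\subsection{Proof of part (2)}
A point in state $1$ without a birth mark has no death mark, and it has an $S$-parent in state $1$ for every $S\in\mathcal S$. If $P=\emptyset$, then Proposition~\ref{prop:stability}, applied to the birth marks, gives $\underline\pi\leqslant\sqrt\kappa$ for small $\kappa$.

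Otherwise $P$ is a single lattice point. Translating $N$ does not change $\underline\pi$, so after enlarging $L$ we may assume that $P=\{0\}$. Since \eqref{eq:criterion} fails, there are $S_0\in\mathcal S$ and a linear form $\lambda$ that is positive on $S_0\setminus\{0\}$. Write $S^{(T)}$ for the set of sums of $T$ elements of $S$, with repetitions allowed. The hulls of the sets $S^{(T)}$, $S\in\mathcal S$, meet only in $0$, and $\lambda$ is positive on $S_0^{(T)}\setminus\{0\}$. Hence
\[
\mathcal S_T=\{S^{(T)}:S\in\mathcal S\}\cup\bigl\{S_0^{(T)}\setminus\{0\}\bigr\}
\]
is an eroding family of subsets of $\Lambda_{TL}$.

For $j\geqslant1$, declare $(x,j)$ a fault if, during the times $((j-1)T,jT]$, there is a birth mark in $x+\Lambda_{TL}$ or there is no death mark at $x$. The set $F$ of faults is $(TL,\eps')$-rare with
\[
\eps'=\kappa T|\Lambda_{TL}|+(1-\eps)^T.
\]
Suppose that $x\in\xi_{jT}$ and $(x,j)\notin F$. For each $S\in\mathcal S$ we can follow $S$-parents in state $1$ back to time $(j-1)T$, without meeting a death mark before that time. For $S=S_0$, this path cannot remain at $x$ throughout. So $\lambda$ is positive on its total displacement, which therefore lies in $S_0^{(T)}\setminus\{0\}$. It follows that $\{(x,j):x\in\xi_{jT}\}\subset[F]_{\mathcal S_T}$.

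For large $T$ and then small $\kappa$, we have $\eps'\leqslant2(1-\eps)^T\leqslant(TL)^{-c_2}$. Proposition~\ref{prop:stability} gives
\[
\limsup_{\kappa\to0}\underline\pi(\eps,\kappa)\leqslant\sqrt{2(1-\eps)^T}.
\]
Letting $T\to\infty$ completes the proof.\qed

\end{document}
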